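\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cube}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}

\title[The relative error of saddlepoint Monte Carlo]{The relative error of
saddlepoint Monte Carlo: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a multinomial vector $X$ with $n$ trials is observed only through $AX$,
saddlepoint Monte Carlo gives an unbiased estimator of the likelihood.
Voldoire, Chopin, Rateau and Ryder (2024) state that its relative variance
tends to zero as $n\to\infty$.

We show that this statement is false, and so cannot be proved at full strength:
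for a uniform $3\times3$ table observed through its margins, the relative
variance eventually exceeds $8^n$. We give a short proof of a corrected
statement, using only Taylor's formula and a Gaussian integral. For an explicit
constant $\beta\in[0,1]$, the relative variance is $O(n^{-2})$ if $\beta<1/2$.
Conversely, it grows exponentially if $\beta>1/2$.

The same argument recovers the original conclusion, under the original
hypothesis, for a slightly modified estimator that remains unbiased. We apply
these results to ecological inference.
\end{abstract}

\maketitle

\section{Introduction and setting}

\subsection{Motivation}

Counts are often released only in aggregated form. Their likelihood is then a
sum over all compatible tables, which is usually too long to compute.
\citet{vcrr} write this likelihood as a Fourier integral, apply exponential
tilting, and estimate the integral by importance sampling with a Gaussian
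proposal. They call the method saddlepoint Monte Carlo. Their theoretical
result, Proposition~1 in their paper, says that its relative variance vanishes
as the number of individuals grows, even with a single simulation.

Our aim is to give a simple proof of what is true in this statement. The
statement itself is incorrect, as the counterexamples of Section~\ref{s:ei}
show. Our argument starts from the fact that the importance weight is the real
part of the $n$-th power of a function equal to $1+O(|z|^3)$. This leads to a
pointwise bound on the weight, from which both our convergence results follow.

\subsection{Formalization of the problem}

Let $X_n\sim\mathcal{M}(n,p)$, and let $A$ have columns $a_1,\dots,a_m\in\Z^d$.
After discarding empty cells, we may assume that every $p_j$ is positive. For
$\nu\in\R^d$, put
\[
  M(\nu)=\sum_j p_je^{\nu^\top a_j},\qquad
  p_j(\nu)=\frac{p_je^{\nu^\top a_j}}{M(\nu)},\qquad
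  \lambda(\nu)=\sum_j p_j(\nu)a_j .
\]
We call \emph{tilted law} the law that gives mass $p_j(\nu)$ to $a_j$. Its mean
is $\lambda(\nu)$, and we write $\Sigma(\nu)$ for its covariance matrix.

Fix $t\in\R^d$. The hypothesis of \citet{vcrr} is that $\lambda$ is a local
bijection around $t$:
\begin{equation}\tag{H}\label{H}
  t=\lambda(\nu_\infty)\text{ for some $\nu_\infty$ near which $\lambda$ is
  one-to-one.}
\end{equation}
This is the form used in their proof, which inverts $\lambda$ near $t$. Their
statement places the neighbourhood of $t$ in the domain of $\lambda$ instead.
In our counterexamples $\lambda$ is one-to-one on $\R^d$, so both readings are
satisfied.

Let $f_n=\pr(AX_n=y_n)$, and let $\hat f_n$ be their estimator, recalled in
\eqref{eq:est} below, with a fixed number $N\ge1$ of simulations. Their claim
is that, for $y_n=\lfloor nt\rfloor$, \eqref{H} implies
\begin{equation}\tag{V}\label{V}
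  \var\bigl[\hat f_n/f_n\bigr]\to0\qquad\text{as }n\to\infty.
\end{equation}
We allow any $y_n\in\Z^d$ with $y_n/n\to t$. Relative errors are considered
only for those $n$ such that $f_n>0$.

\subsection{Related works}

The only argument for \eqref{V} that we know of is in Appendix~C of
\citet{vcrr}. It uses a coupling of two multinomial vectors, the central limit
theorem and L\'evy's continuity theorem to show that a ratio of two
characteristic functions tends pointwise to one. It then invokes dominated
convergence, on the grounds that characteristic functions are bounded. This
last step fails, because the denominator is Gaussian and the ratio need not be
uniformly bounded.

The tilted inversion formula, and the $O(1/n)$ relative error of the
deterministic saddlepoint approximation, go back to \citet{daniels}.
\citet{lunde} evaluate the tilted integral by quadrature. Closer to our
subject, \citet{dey} estimate it by importance sampling for non-lattice
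vectors. They obtain a vanishing relative error with a proposal that is
Gaussian in the centre and has heavier tails. In Bayesian inverse problems,
\citet{schillings} observe that importance sampling from a Laplace
approximation may have infinite variance and yet converge in a weaker sense.
We find a similar phenomenon here.

Our tools are classical. Comparing a characteristic function with a Gaussian
one through an inequality for $n$-th powers is standard in the theory of
Berry--Esseen bounds \citep[Chap.~XVI]{feller}. The mixture proposal of
Section~\ref{ss:def} is the defensive sampling of \citet{hesterberg}. The end
of Appendix~\ref{app:div} uses a weak form of Tur\'an's lemma
\citep[see][]{nazarov}, which we reprove.

We state our results in Section~\ref{s:main} and apply them to election tables
in Section~\ref{s:ei}. The proofs are in the appendices.

\section{Relative error of saddlepoint Monte Carlo}\label{s:main}

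\subsection{The importance weight}

Assume \eqref{H}. Every $\Sigma(\nu)$ is positive definite. Otherwise
$u^\top a_j$ would be independent of $j$ for some $u\neq0$, and $\lambda$ would
be constant in direction $u$. Since $\Sigma(\nu)$ is the Jacobian of $\lambda$,
this map is one-to-one on $\R^d$ and has a smooth inverse near $t$. For large
$n$, the saddlepoint equation $\lambda(\nu_n)=y_n/n$ thus has a unique
solution, and $\nu_n\to\nu_\infty$.

For such $n$, and for $n=\infty$, put $\Sigma_n=\Sigma(\nu_n)$ and
\[
  \varphi_n(z)=\sum_j p_j(\nu_n)e^{iz^\top(a_j-\lambda(\nu_n))},\qquad
  Q_n(z)=\tfrac12z^\top\Sigma_nz,\qquad
  \psi_n=\varphi_ne^{Q_n}.
\]
With $\cube=[-\pi,\pi]^d$, tilting and Fourier inversion give
\[
  f_n=\frac{M(\nu_n)^ne^{-\nu_n^\top y_n}}{(2\pi)^d}
      \int_{\cube}\re\{\varphi_n(z)^n\}\,dz .
\]
The Gaussian proposal is $\mathcal{N}(0,(n\Sigma_n)^{-1})$. Its density is
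$q_n=q_n(0)e^{-nQ_n}$, where $q_n(0)=(n/2\pi)^{d/2}(\det\Sigma_n)^{1/2}$.
Define
\[
  w_n=\ind_{\cube}\,\re\{\psi_n^n\},\qquad
  S_n=\frac{M(\nu_n)^ne^{-\nu_n^\top y_n}}{(2\pi)^dq_n(0)} .
\]
For independent $Z,Z_1,\dots,Z_N\sim q_n$, the likelihood and the estimator of
\citet{vcrr} are
\begin{equation}\label{eq:est}
  f_n=S_n\,\E[w_n(Z)],\qquad
  \hat f_n=\frac{S_n}{N}\sum_{k=1}^Nw_n(Z_k).
\end{equation}

The indicator of $\cube$ is implicit in their paper. Without it the weight
would have no expectation, since $\varphi_n^n$ is periodic. One could instead
condition the proposal on $\cube$. This multiplies the second moment of the
weight by $\pr(Z\in\cube)\to1$, and does not affect our counterexamples.

\subsection{A convergence result}

Since $\varphi_\infty=1-Q_\infty+O(|z|^3)$, we have $\psi_\infty=1+O(|z|^3)$.
We measure the growth of $\psi_\infty$ away from the origin by
\begin{equation}\label{eq:beta}
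  \beta=\sup_{z\in\cube\setminus\{0\}}
        \frac{\log|\psi_\infty(z)|}{Q_\infty(z)},
\end{equation}
with $\log0=-\infty$. The ratio tends to $0$ at the origin, and
$|\varphi_\infty|\le1$, so $0\le\beta\le1$. We write $\|\cdot\|_r$ for the
$L^r$ norm of a random variable.

\begin{prop}\label{prop:cv}
Assume \eqref{H}, and let $r\ge1$ satisfy $r\beta<1$. Then $f_n>0$ for large
$n$, and
\[
  \bigl\|\hat f_n/f_n-1\bigr\|_r=O(1/n).
\]
In particular, if $\beta<1/2$, then $\var[\hat f_n/f_n]=O(n^{-2})$ and
\eqref{V} holds.
\end{prop}

The proof is in Appendix~\ref{app:cv}. We make three comments.

First, the proof needs no coupling, no limit theorem, and no separate estimate
of $f_n$. It does not use the independence of the $Z_k$, so it also covers
randomised quasi-Monte Carlo.

Second, the choice $r=1$ is allowed whenever
\begin{equation}\tag{L}\label{L}
  \text{the differences $a_j-a_1$ generate the group $\Z^d$.}
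\end{equation}
Indeed, $|\varphi_\infty(z)|=1$ forces $z^\top(a_j-a_1)\in2\pi\Z$ for all $j$,
and hence $z\in2\pi\Z^d$ under \eqref{L}. So $|\varphi_\infty|<1$ on
$\cube\setminus\{0\}$. The ratio in \eqref{eq:beta}, extended by $0$ at the
origin, is then a continuous map from $\cube$ to $[-\infty,1)$, and $\beta<1$
by compactness.

Third, \eqref{L} is only a choice of coordinates. By \eqref{H} the differences
span $\R^d$, so they generate a lattice $\Lambda\Z^d$ with $\Lambda$
invertible. Replace $a_j$, $t$ and $y_n$ by
\begin{equation}\label{eq:recode}
  \Lambda^{-1}(a_j-a_1),\qquad \Lambda^{-1}(t-a_1),\qquad
  \Lambda^{-1}(y_n-na_1).
\end{equation}
This preserves $f_n$ and \eqref{H}, and ensures \eqref{L}. The new $y_n$ is an
integer vector whenever $f_n>0$.

\subsection{A divergence result}

The threshold $1/2$ cannot be raised. Note that $\beta>1/2$ if and only if
there is a point $z_0\in\cube$ such that
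\begin{equation}\label{eq:gamma}
  \gamma:=|\varphi_\infty(z_0)|^2e^{Q_\infty(z_0)}>1.
\end{equation}

\begin{prop}\label{prop:div}
Assume \eqref{H} and \eqref{eq:gamma}, and let $1<\gamma_0<\gamma$. Then
$\var[\hat f_n/f_n]\ge\gamma_0^n$ for all large $n$ such that $f_n>0$.
\end{prop}

The proof is in Appendix~\ref{app:div}. Propositions~\ref{prop:cv}
and~\ref{prop:div} decide whether \eqref{V} holds in every case except
$\beta=1/2$.

\subsection{A defensive proposal}\label{ss:def}

The divergence comes from the thin tails of $q_n$. To remove it, we replace
each Gaussian draw by a uniform draw on $\cube$ with probability $n^{-2}$. That
is, we set
\[
  \tilde q_n=(1-n^{-2})\,q_n+\frac{n^{-2}}{(2\pi)^d}\ind_{\cube},\qquad
  \tilde f_n=\frac{S_n}{N}\sum_{k=1}^N
     \frac{w_n(\tilde Z_k)\,q_n(\tilde Z_k)}{\tilde q_n(\tilde Z_k)},
\]
with independent $\tilde Z_k\sim\tilde q_n$. By \eqref{eq:est},
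$\E[\tilde f_n]=f_n$.

\begin{prop}\label{prop:def}
Assume \eqref{H}, and use the coordinates \eqref{eq:recode} if \eqref{L} fails.
Then $\var[\tilde f_n/f_n]=O(n^{-2})$.
\end{prop}

The proof is in Appendix~\ref{app:def}. The modified estimator thus has the
property claimed in \eqref{V} for every $A$, $p$ and $t$ satisfying \eqref{H},
even when $N=1$.

\section{Application to ecological inference}\label{s:ei}

\subsection{Model}

Consider an election with $I$ options in the first round and $J$ in the second.
The vector $X_n$ lists the entries of the $I\times J$ table of votes, and all
cell probabilities are positive. The vector $AX_n$ lists the row and column
totals. As in Section~3.2 of \citet{vcrr}, the last total of each round is
dropped, so $d=I+J-2$.

The columns of $A$ include $0$ and all the unit vectors. Hence \eqref{L} holds,
every $\Sigma(\nu)$ is positive definite, and $\lambda$ is one-to-one. Suppose
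that every option has a positive limiting share of the vote. Then $t$ is
interior to the convex hull of the columns, so $\log M(\nu)-\nu^\top t$ tends
to infinity with $|\nu|$. Its minimiser solves $\lambda(\nu)=t$, which gives
\eqref{H}.

By Proposition~\ref{prop:cv}, $f_n>0$ for large $n$, and the original estimator
satisfies $\E|\hat f_n/f_n-1|=O(1/n)$ for every such table. The behaviour of
its variance depends on the table.

\subsection{Results: uniform tables}

Take $I=J=2$, $p$ uniform and $t=(1/2,1/2)$. On $\cube$,
\[
  0\le\varphi_\infty(z)=\cos(z_1/2)\cos(z_2/2)\le e^{-|z|^2/8}
  =e^{-Q_\infty(z)} .
\]
So $\beta=0$, and \eqref{V} holds.

Now take $I=J=3$, $p$ uniform and $t=(1/3,1/3,1/3,1/3)$. This is the model
simulated in Section~2.5 of \citet{vcrr}. Here $\nu_\infty=0$. Let
$z_0=(\pi,-\pi,\pi,-\pi)$. Under the tilted law, $z_0^\top a_j$ is the sum of
two independent variables, each uniform on $\{-\pi,0,\pi\}$. Therefore
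\[
  \varphi_\infty(z_0)=\frac19,\qquad Q_\infty(z_0)=\frac{2\pi^2}{3},\qquad
  \gamma=\frac{e^{2\pi^2/3}}{81}=8.89\ldots
\]
By Proposition~\ref{prop:div}, the relative variance exceeds $8^n$ for all
large $n$. This disproves Proposition~1 of \citet{vcrr}.

A simulation is very unlikely to reveal this. Outside an event of exponentially
small probability, all $N$ draws fall in a fixed small ball around the origin.
Appendix~\ref{app:def} shows that the weight truncated to this ball has
variance $O(n^{-2})$.

\subsection{Results: small candidates}

For arbitrary $I$, $J$ and $p$, \eqref{V} fails as soon as one option has a
limiting share $s\le0.09$. To see this, let $z_0$ equal $\pi$ on the coordinate
of that option and $0$ elsewhere. If its total was dropped, put $\pi$ on the
coordinates of all the other options of the same round instead.

Under the tilted law at $\nu_\infty$, the variable $z_0^\top a_j/\pi$ is
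Bernoulli with parameter $s$ or $1-s$. Writing $x=4s(1-s)\in(0,1/3]$, we get
\[
  \log\gamma=\log(1-x)+\pi^2x/8 .
\]
This function of $x$ is concave, vanishes at $0$, and equals
$\pi^2/24-\log(3/2)>0$ at $1/3$. Hence $\gamma>1$, and
Proposition~\ref{prop:div} applies.

\section{Future work}

We have not treated the variance of the original estimator in the critical case
$\beta=1/2$. Our constants also depend on $A$, $p$ and $t$. Bounds that remain
valid when the table grows, or when a share tends to zero, would be useful in
applications.

\appendix

\section{Proof of Proposition~\ref{prop:cv}}\label{app:cv}

Throughout, $n$ is large. Since $\nu_n\to\nu_\infty$, the functions $\psi_n$,
$Q_n$ and their derivatives converge uniformly on $\cube$, and the eigenvalues
of $\Sigma_n$ are at least some $\sigma>0$.

We have $\psi_n=(1-Q_n+O(|z|^3))e^{Q_n}=1+O(|z|^3)$. Moreover $\re\psi_n$ is
even, so it has no cubic term. By Taylor's formula, there is a constant
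$K\ge1$, independent of $n$, such that on $\cube$
\begin{equation}\label{eq:taylor}
  |\psi_n(z)-1|\le K|z|^3,\qquad |\re\psi_n(z)-1|\le K|z|^4 .
\end{equation}

Fix $b$ with $\beta<b<1/r$. Then
\begin{equation}\label{eq:growth}
  |\psi_n|\le e^{bQ_n}\quad\text{on }\cube .
\end{equation}
For $|z|<b\sigma/(2K)$, this follows from
$|\psi_n(z)|\le1+K|z|^3\le1+bQ_n(z)$. The rest of $\cube$ is compact, and there
the inequality is strict for $n=\infty$ because $b>\beta$. It therefore holds
for large $n$ by uniform convergence.

For complex $x$, Taylor's formula on the segment from $1$ to $x$ gives
\[
  |x^n-1-n(x-1)|\le n^2|x-1|^2\max(1,|x|)^n .
\]
Put $x=\psi_n(z)$ and take real parts. By \eqref{eq:taylor} and
\eqref{eq:growth},
\begin{equation}\label{eq:key}
  |w_n(z)-1|\le nK|z|^4+n^2K^2|z|^6e^{bnQ_n(z)} .
\end{equation}
This also holds outside $\cube$, where the left side is $1$ and $|z|>1$.

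Write $Z=(n\Sigma_n)^{-1/2}G$ with $G$ standard Gaussian. Then
$nQ_n(Z)=|G|^2/2$ and $|Z|^2\le|G|^2/(n\sigma)$, so
\begin{equation}\label{eq:dom}
  |w_n(Z)-1|\le\frac1n\left(\frac{K}{\sigma^2}|G|^4
     +\frac{K^2}{\sigma^3}|G|^6e^{b|G|^2/2}\right).
\end{equation}
The law of the bracket does not depend on $n$, and its $r$-th moment is finite
because $rb<1$. By \eqref{eq:est} and the triangle inequality,
$\|\hat f_n/S_n-1\|_r=O(1/n)$. Taking expectations gives $f_n/S_n=1+O(1/n)$,
and the result follows on dividing. \qed

\section{Proof of Proposition~\ref{prop:div}}\label{app:div}

Fix $g\in(\gamma_0,\gamma)$. We look for a constant $c>0$ and points
$z_n\in\cube$ such that, for large $n$,
\begin{equation}\label{eq:points}
  |\varphi_n(z_n)|^2e^{Q_n(z_n)}\ge g,\qquad
  |\re\{\varphi_n(z_n)^n\}|\ge c\,|\varphi_n(z_n)|^n .
\end{equation}
If $z_0\in\{-\pi,0,\pi\}^d$, as in all the counterexamples of
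Section~\ref{s:ei}, then
\[
  \varphi_n(z_0)^n=e^{-iz_0^\top y_n}
     \Bigl(\sum_jp_j(\nu_n)e^{iz_0^\top a_j}\Bigr)^n
\]
is real, and we may take $z_n=z_0$ and $c=1$. We treat a general $z_0$ at the
end.

Assume \eqref{eq:points}, and let $D_n$ be the set of points of $\cube$ whose
coordinates are all within $n^{-2}$ of those of $z_n$. Its volume is at least
$n^{-2d}$. The functions $\psi_n$ and $Q_n$ are Lipschitz on $\cube$ uniformly
in $n$, and $|\psi_n(z_n)|\ge1$. So, uniformly for $z\in D_n$,
\[
  \psi_n(z)^n/\psi_n(z_n)^n=(1+O(n^{-2}))^n\to1,\qquad q_n(z)/q_n(z_n)\to1 .
\]
By \eqref{eq:points}, $w_n^2q_n\ge\frac12c^2q_n(0)g^n$ on $D_n$ for large $n$.
On the other hand, $|w_nq_n|\le q_n(0)\ind_{\cube}$, so
$0<\E[w_n(Z)]\le(2\pi)^dq_n(0)$. Hence
\[
  N\,\var\bigl[\hat f_n/f_n\bigr]=\frac{\E[w_n(Z)^2]}{(\E[w_n(Z)])^2}-1
  \ge\frac{c^2g^n}{2(2\pi n)^{2d}q_n(0)}-1 .
\]
As $q_n(0)=O(n^{d/2})$ and $g>\gamma_0$, this gives the result.

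It remains to obtain \eqref{eq:points} for a general $z_0$. Choose
$s_0\in(0,1)$ so that, for large $n$, the first inequality holds at every point
$sz_0$ with $s\in[s_0,1]$. On that interval, write
$\varphi_n(sz_0)=|\varphi_n(sz_0)|e^{i\theta_n(s)}$ with $\theta_n$ continuous.
It suffices to show that $\liminf_n\max_s|\cos n\theta_n(s)|>0$.

Suppose not. By continuity of $\theta_n$, along a subsequence there are odd
multiples $\alpha_n$ of $\pi/2$ such that $n\theta_n-\alpha_n\to0$ uniformly on
$[s_0,1]$. The functions
$P_n(s)=\operatorname{Im}\{e^{-i\alpha_n/n}\varphi_n(sz_0)\}$ then satisfy
\begin{equation}\label{eq:contra}
  \max_{[s_0,1]}|P_n|=o(1/n),\qquad
  |P_n(0)|=\Bigl|\sin\frac{\alpha_n}{n}\Bigr|\ge\sin\frac{\pi}{2n}\ge\frac1n .
\end{equation}

Now $P_n$ is a linear combination of $2m$ exponentials $e^{i\omega_ks}$ with
real $\omega_k$. Fix an integer $\ell\ge2m/(1-s_0)$, and expand
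$\prod_k(x-e^{i\omega_k/\ell})=\sum_{j=0}^{2m}c_jx^j$. Then
$\sum_jc_jP_n(s+j/\ell)=0$ for all $s$, with $|c_0|=1$ and $\sum_j|c_j|\le4^m$.
Thus
\[
  |P_n(s)|\le4^m\max_{1\le j\le2m}|P_n(s+j/\ell)| .
\]
The last $2m$ points of the grid $\{0,1/\ell,\dots,1\}$ lie in $[s_0,1]$.
Moving left from them one point at a time, we get
$|P_n(0)|\le4^{m\ell}\max_{[s_0,1]}|P_n|$, which contradicts
\eqref{eq:contra}. \qed

\section{Proof of Proposition~\ref{prop:def}}\label{app:def}

With $K$ and $\sigma$ as in Appendix~\ref{app:cv}, let
$\delta=\min\{1,\sigma/(8K)\}$, $B=\{|z|<\delta\}$ and $v_n=w_n\ind_B$. On $B$,
\eqref{eq:taylor} gives $|\psi_n|\le e^{Q_n/4}$, whatever the value of $\beta$.
So \eqref{eq:key} holds on $B$ for $v_n$, with $b=1/4$. It also holds outside
$B$ once $K$ is replaced by $\max(K,\delta^{-4})$. As in \eqref{eq:dom}, we
obtain $\|v_n(Z)-1\|_2=O(1/n)$. In particular,
\[
  \E[v_n(Z)]\to1,\qquad \E[v_n(Z)^2]\to1,\qquad \var[v_n(Z)]=O(n^{-2}).
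\]

By \eqref{L}, $|\varphi_\infty|<1$ on the compact set $\cube\setminus B$. Hence
there is a $\rho<1$ such that $|\varphi_n|\le\rho$ on this set for large $n$.
There, $|w_nq_n|$ is at most $\varepsilon_n:=q_n(0)\rho^n$, which is
exponentially small.

Let $T_n=w_n(\tilde Z_1)q_n(\tilde Z_1)/\tilde q_n(\tilde Z_1)$. We use
$\tilde q_n\ge(1-n^{-2})q_n$ on $B$, and $\tilde q_n\ge n^{-2}(2\pi)^{-d}$ on
$\cube\setminus B$, to get
\[
  \E[T_n]=\E[v_n(Z)]+O(\varepsilon_n),\qquad
  \E[T_n^2]\le\frac{\E[v_n(Z)^2]}{1-n^{-2}}+(2\pi)^{2d}n^2\varepsilon_n^2 .
\]
Thus $\E[T_n]\to1$ and $\var[T_n]\le\var[v_n(Z)]+O(n^{-2})=O(n^{-2})$. Finally,
\[
  \var\bigl[\tilde f_n/f_n\bigr]=\frac{\var[T_n]}{N(\E[T_n])^2}=O(n^{-2}),
\]
as claimed. \qed

\end{document}
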